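\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\hH}{\hat H}
\newcommand{\hG}{\hat G}
\newcommand{\hP}{\hat\Pi}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\artanh}{artanh}

\title{How Far Can the Truncated Adaptive Newton Method Truncate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The truncated adaptive Newton method ($k$-TAN) enlarges its sample geometrically and discards the Hessian eigenvalues below a threshold. Its analysis keeps this threshold under the regularization level. We determine how high the threshold can be when the update is unchanged and the sample sizes are free. Let $V_N=N^{-b}$, $b\in[1/2,1]$, be the target accuracy, let $B$ bound the norm of the minimizer, and let $S=N^\delta$, $\delta\in(0,1]$, be the ratio of $V_N$ to the sampling variance. For quadratic losses under second moment bounds, the largest threshold that permits excess risk $V_N$ is
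\[
\left(8/\pi^2+o(1)\right)V_N\ln^2S\,/B^2 .
\]
The same holds for self-concordant risks when $S\le V_N^{-1/2}$. Below this value, an explicit schedule succeeds in $O(\log N)$ stages and fewer than two passes, given a warm start and a slightly randomized threshold. Above it, one quadratic problem defeats the $k$-TAN update under every nondecreasing schedule, of any length and even if chosen from the data. For geometric growth on noise-free quadratics, the limiting error is a partial theta function and grows faster than any power of the threshold.
\end{abstract}

\section{Introduction}

Adaptive sample size methods solve an empirical risk minimization (ERM) problem through a sequence of smaller ones. The problem with $n$ samples is regularized in proportion to its statistical accuracy $V_n$, and its approximate solution initializes the next problem. The scheme has been combined with Newton steps \cite{ada}, first order methods \cite{mr}, conjugate gradients \cite{dance} and quasi-Newton updates \cite{jm}. The $k$-TAN method of Eisen, Mokhtari and Ribeiro \cite{emr} takes one Newton step per stage after setting to zero all Hessian eigenvalues below $\rho$ times the regularization. A larger $\rho$ means a smaller rank. The guarantee in \cite{emr} requires $\rho\le1$, and this looks unavoidable, because one step can multiply the error in a discarded direction by $\rho$.

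Other low rank and inexact Newton methods tolerate larger Hessian errors by using a different update. They raise the discarded eigenvalues or add damping \cite{em,dsj}, or they use an accelerated iteration \cite{liu,chen}. These results do not settle what the undamped step of \cite{emr} can do. That step has no momentum and no step size. Once the threshold and the regularization constant are fixed, the only remaining choice is the sequence of sample sizes.

We show that this choice alone can produce acceleration, and we find its exact limit. Suppose that the target accuracy exceeds the sampling variance by a factor $S$ that is a power of $N$. Under the assumptions of Section~\ref{sec:main}, a schedule that is not geometric raises the admissible $\rho$ from a constant to order $\log^2N$, still with $O(\log N)$ stages and under two passes (Theorem~\ref{thm:upper}). No nondecreasing schedule does better, even in the leading constant of the threshold (Theorem~\ref{thm:lower}). The lower bound is nonasymptotic. It also shows that the threshold of \cite{emr} has the right order when $S$ is bounded.

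The starting point is that, on the discarded eigenspace of a quadratic, $k$-TAN evaluates a polynomial in the Hessian by Horner's rule. The sample sizes determine the ratios of consecutive coefficients. Growing samples correspond to log-concave coefficients, and the size of the coefficients determines how much sampling noise is amplified. This leads to an extremal problem for polynomials with bounded log-concave coefficients, which we solve asymptotically.

Several ideas are borrowed. Realizing a Chebyshev polynomial through step sizes goes back to Young \cite{young}. There, the resulting instability can be controlled by reordering the steps \cite{agz}, a freedom that Horner's rule does not have. Chebyshev problems with penalized or bounded coefficients appear in vector extrapolation \cite{sdb,btd}, and bounding such problems by complex analysis is an established technique \cite{bek,psw}. Our inequality adapts the interpolation proof of Bernstein's inequality \cite{boas} to a strip. Our proof of log-concavity is a saddle point argument in the manner of Odlyzko and Richmond \cite{or}. The work of Bergweiler and Eremenko \cite{be} suggested that positivity of the coefficients should cost nothing in the exponent.

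\section{Problem Formulation}

Let $z_1,\dots,z_N$ be independent copies of $z$, and let $f(\cdot,z)$ be a loss on $\R^p$. Write
\[
L(x)=\E f(x,z),\qquad L_n(x)=\frac1n\sum_{i=1}^nf(x,z_i),\qquad R_n(x)=L_n(x)+\frac{cV_n}2\|x\|^2,
\]
where $c>0$ and $V_n=n^{-b}$ for a fixed $b\in[1/2,1]$. This range contains both rates considered in \cite{emr}. We use $V_n$ as the prescribed accuracy and regularization scale, and we do not assume a uniform bound on $|L_n-L|$. The goal is a point with excess risk $L(x)-L(x^*)\le V_N$, where $x^*$ minimizes $L$. We write $\|v\|_A^2=v^TAv$.

It is convenient to number the stages backward. A \emph{schedule} is a sequence of integers
\[
N\ge n_1\ge n_2\ge\dots\ge n_{T+1}\ge1,\qquad\text{with}\quad\lambda_j:=cV_{n_j}.
\]
The sample size is thus nondecreasing in time. The method starts at $x_{T+1}$ and returns $x_1$. For $j=T,\dots,1$ it applies the $k$-TAN update
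\begin{equation}\label{eq:update}
x_j=x_{j+1}-\left([\nabla^2L_{n_j}(x_{j+1})]_{>\theta_j}+\lambda_jI\right)^{-1}\nabla R_{n_j}(x_{j+1}),
\end{equation}
where $[A]_{>\theta}$ is $A$ with all eigenvalues at most $\theta$ replaced by zero. A \emph{run at level $\tau$} is one in which $\theta_j\ge\tau$ for all $j$ and $\lambda_{T+1}>\tau$. The second condition prevents the initialization from solving the problem. The rule in \cite{emr} is $\theta_j=\rho\lambda_j$, which has level $\tau=\rho cV_N$. We ask for the largest level at which some schedule succeeds.

\section{The Truncation Threshold of $k$-TAN}\label{sec:main}

Put $H=\nabla^2L(x^*)$ and $G=H+\tau I$. We consider problems with the following properties.

\begin{assumption}\label{as:1}
The losses are convex and three times continuously differentiable, $\|x^*\|\le B$, $\E\nabla f(x^*,z)=0$ and $\E\nabla^2f(x^*,z)=H$.
\end{assumption}

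\begin{assumption}\label{as:2}
The risk $L$ and, almost surely, each $L_n$ are self-concordant. That is, each such function $\Phi$ satisfies $|D^3\Phi(x)[v,v,v]|\le2(v^T\nabla^2\Phi(x)v)^{3/2}$.
\end{assumption}

\begin{assumption}\label{as:3}
$\E\|\nabla f(x^*,z)\|_{G^{-1}}^2\le d$ and $\E\|G^{-1/2}(\nabla^2f(x^*,z)-H)G^{-1/2}\|_F^2\le d^2$.
\end{assumption}

The proof in \cite{emr} also uses self-concordance of the empirical risks. We assume it directly because averaging does not preserve the self-concordance constant. It holds for all convex quadratic losses. The number $d$ plays the role of an effective dimension, and $d/N$ is the sampling variance in units of risk. We call
\[
S:=NV_N/d
\]
the \emph{slack}. Section~\ref{sec:ex} computes it for least squares.

\begin{theorem}\label{thm:upper}
Fix $B>0$, $b\in[1/2,1]$, $\delta\in(0,1]$ and $0<\kappa<8/\pi^2$. Let
\[
S=N^\delta,\qquad d=NV_N/S,\qquad\tau=\kappa V_N\ln^2S/B^2 .
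\]
For all large $N$ there are $c=\Theta(1)$ and a schedule, depending only on these parameters and $N$, with
\[
n_1=N,\qquad T=O(\log N),\qquad\textstyle\sum_jn_j\le1.85N,\qquad\tau/\lambda_{T+1}=o(1),
\]
for which the following holds. Suppose that Assumptions \ref{as:1}--\ref{as:3} hold, and that either the losses are quadratic or $\delta\le b/2$. Use at every stage the same threshold $\theta$, drawn uniformly from $[\tau,(1+1/\ln N)\tau]$. Start at any point that minimizes $R_{n_{T+1}}$ to within $V_{n_{T+1}}$. Then, with probability $1-o(1)$ uniformly over these problems,
\[
L(x_1)-L(x^*)\le V_N .
\]
If $\kappa\le1/400$, then on the same event also $R_N(x_1)-\min R_N\le V_N$.
\end{theorem}

At the last stage $\rho=\tau/(cV_N)=\Theta(\log^2N)$. The warm start is needed only at a sample size where the threshold is negligible relative to the regularization. For quadratic losses, one step from the origin supplies it, as we check at the end of the proof. The next theorem shows that $8/\pi^2$ cannot be increased.

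\begin{theorem}\label{thm:lower}
Let $N\ge1$, $B,d,\cE>0$ and $0<\eps<1/8$, and suppose that
\begin{equation}\label{eq:lower}
\tau>\frac{8}{\pi^2(1-8\eps)}\,\frac{\cE}{B^2}\,\ln^2\!\left[\frac{48}{\eps^7}\Big(1+\frac{N\cE}d\Big)\right].
\end{equation}
There is a problem with quadratic losses, in sufficiently high dimension, that satisfies Assumptions \ref{as:1}--\ref{as:3} and has the following property with probability at least $1-\eps$. Simultaneously for all $c>0$, all $T$ and all schedules, every run at level $\tau$ that starts at the exact minimizer of $R_{n_{T+1}}$ ends with $L(x_1)-L(x^*)>\cE$.
\end{theorem}

Take $\cE=V_N$ and $\eps=1/\ln N$. In the setting of Theorem~\ref{thm:upper}, condition \eqref{eq:lower} then holds for every $\kappa>8/\pi^2$ and large $N$, so the two theorems match. Because failure is simultaneous, it covers sample sizes found by backtracking or chosen with hindsight. If instead $S=O(1)$, Theorem~\ref{thm:lower} with fixed $\eps$ forces $\tau=O(V_N/B^2)$.

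The schedule in Theorem~\ref{thm:upper} is read from the Taylor coefficients of
\begin{equation}\label{eq:F}
F(w)=\sum_{j\ge0}\gamma_jw^j:=\frac{\sinh(a\arctan\sqrt w)}{a\sqrt w}\left(1-\frac w{\bar r}\right)^{-\beta a},\qquad|w|<\bar r<1 .
\end{equation}
Algorithm~\ref{alg} gives the procedure. Its constants are chosen in the Appendix. For fixed $j$, the fraction $n_j/N$ tends to $[3/(j(2j+1))]^{1/b}$.

\begin{algorithm}[t]
\caption{$k$-TAN with an accelerating schedule}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} level $\tau$; constants $\eps,\beta,K>0$ and $0<r_0<\bar r<1$.
\STATE Set $\tau'=(1+1/\ln N)\tau$, \ $\sigma=\ln S/(\pi/2+4\eps)$, \ $a=\sigma/\sqrt{r_0}$, \ $T=\lceil K\sigma\rceil$.
\STATE Compute $\ell_j=\gamma_{j-1}/(r_0\gamma_j)$ from \eqref{eq:F} for $1\le j\le T$, and set $c=\tau'\ell_1/V_N$.
\STATE Set $n_j=\lceil N(\ell_1/\ell_j)^{1/b}\rceil$ for $j\le T$, and $n_{T+1}=\lceil n_T/\ln N\rceil$.
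\STATE Take $x_{T+1}$ that minimizes $R_{n_{T+1}}$ to within $V_{n_{T+1}}$. Draw $\theta$ uniformly from $[\tau,\tau']$.
\STATE For $j=T,\dots,1$, apply \eqref{eq:update} with $\theta_j=\theta$. Return $x_1$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

We first reduce the method to a power series. We then state the three lemmas on which the theorems rest. The lemmas and theorems are proved in the Appendix.

\subsection{Preliminaries}

Extend a schedule by $n_j=n_{T+1}$ for $j>T$, and define
\[
a_0(\mu)=1,\qquad a_j(\mu)=\frac{\mu^j}{\lambda_1\cdots\lambda_j},\qquad e(\mu)=\sum_{j\ge0}(-1)^ja_j(\mu)\quad(|\mu|<\lambda_{T+1}).
\]

\begin{proposition}\label{prop:filter}
Let $f(x,z)=\frac12\|x-x^*\|_H^2-z^T(x-x^*)$ with $0\preceq H\preceq\tau I$, and let $\bar z_j$ be the mean of $z_1,\dots,z_{n_j}$. A run at level $\tau$ from the exact minimizer of $R_{n_{T+1}}$ satisfies
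\[
x_1-x^*=-e(H)x^*+\sum_{j\ge1}\frac{(-H)^{j-1}\bar z_j}{\lambda_1\cdots\lambda_j}.
\]
\end{proposition}

\begin{proof}
All eigenvalues are discarded, so \eqref{eq:update} reads $x_j=(Hx^*+\bar z_j-Hx_{j+1})/\lambda_j$. The starting point is the fixed point of this map for $j=T+1$, and that map is a contraction. Unrolling the recursion gives the formula.
\end{proof}

The $\lambda_j$ are nondecreasing in $j$ exactly when the sequence $a_j(\mu)$ is log-concave. To see how acceleration arises, ignore noise and rounding and start at the origin, so that the series stops at $j=T$. With $\sigma=2T+1$, the increasing sequence
\[
\lambda_j=\tau\,\frac{2j(2j+1)}{\sigma^2-(2j-1)^2}\qquad\text{gives}\qquad
\sum_{j=0}^T(-1)^ja_j(\tau s)=\frac{\sin(\sigma\arcsin\sqrt s)}{\sigma\sqrt s}.
\]
This is the Chebyshev polynomial behind the optimal rate $\tau B^2/(2\sigma^2)$ for Krylov methods \cite{nem}. Its largest coefficient is $(1+\sqrt2)^{\sigma+o(\sigma)}$, so the slack limits how large $\sigma$ can be.

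\subsection{Analysis of the schedule}

The exponent $\ln(1+\sqrt2)\approx0.881$ is not the best possible. The first lemma implies that a filter of the same quality needs exponent at least $\pi/4\approx0.785$.

\begin{lemma}\label{lem:interp}
Let $q$ be analytic in the unit disk, with $q(0)=1$ and $|q|\le W$. For $\sigma>0$ and $l\ge0$ put
\[
s_l=\tanh^2\frac{(2l+1)\pi}{2\sigma},\qquad w_l=\frac8{\pi^2(2l+1)^2},
\]
so that $\sum_lw_l=1$. Then
\[
1\le\sigma\sum_{l\ge0}w_l\sqrt{s_l}\,|q(s_l)|+\frac{4W}{\pi\sinh(\pi\sigma/4)}.
\]
\end{lemma}

The second lemma attains $\pi/4$ with log-concave coefficients. The first factor in \eqref{eq:F} has the extremal growth. The second factor keeps the coefficients log-concave until they are small enough for the series to be cut off.

\begin{lemma}\label{lem:poly}
For every $\eps>0$ there are constants $r_0,\bar r,\beta,K,C$ such that the following holds for all large $\sigma$. With $a=\sigma/\sqrt{r_0}$ and $T=\lceil K\sigma\rceil$, the numbers $\ell_j=\gamma_{j-1}/(r_0\gamma_j)$ satisfy $0<\ell_1\le\dots\le\ell_T$, and:
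\begin{enumerate}
\item[(i)] The polynomial $q(s)=\sum_{j=0}^T(-s)^j/(\ell_1\cdots\ell_j)$ obeys $|q(s)|\le2$ and $\sqrt s\,|q(s)|\le\sigma^{-1}+e^{-\sigma}$ on $[0,1]$.
\item[(ii)] $(\ell_1\cdots\ell_j)^{-1}\le e^{(\pi/4+\eps)\sigma}$ for all $j\le T$, and $(\ell_1\cdots\ell_T)^{-1}\le e^{-\sigma}$.
\item[(iii)] $j^2/C\le\sigma^2\ell_j\le Cj^2$ for all $j\le T$, and $\sigma^2\ell_j\to2j(2j+1)$ for each fixed $j$ as $\sigma\to\infty$.
\end{enumerate}
\end{lemma}

In a general problem the Hessian changes between stages. Truncation is discontinuous, so a direction near the threshold may be kept at one stage and discarded at the next. The third lemma, a relative form of the Davis--Kahan argument \cite{dk}, bounds this effect without an eigenvalue gap. The random threshold makes the bound small.

\begin{lemma}\label{lem:proj}
Let $H,\hH\succeq0$, $G=H+\tau I$ and $\|G^{-1/2}(\hH-H)G^{-1/2}\|\le\eta$ with $0<\eta\le1/4$. For $\theta\in[\tau,2\tau]$, let $\Pi$ and $\hP$ be the spectral projectors of $H$ and $\hH$ onto eigenvalues at most $\theta$. Let $Q_l$ be the spectral projector of $H$ onto $\{\mu:|\mu-\theta|\le2^l\eta\tau\}$, and let $l_*=\lfloor\log_2(1/\eta)\rfloor$. Then, with an absolute constant $C$, every $v$ satisfies
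\[
\|(\hP-\Pi)v\|_G\le C\Big(\eta\|v\|_G+\sqrt\tau\sum_{l=0}^{l_*}2^{-l}\|Q_lv\|\Big).
\]
\end{lemma}

\section{Examples}\label{sec:ex}

Consider first least squares, $f=\frac12(u^Tx-y)^2$, where $u\sim\mathcal N(0,H)$ and $y-u^Tx^*$ is independent centered noise of variance at most one. Let $d_\tau=\operatorname{tr}(HG^{-1})$. The two expectations in Assumption~\ref{as:3} are at most $d_\tau$ and $\E\|u\|_{G^{-1}}^4\le3d_\tau^2$. Suppose that the eigenvalues of $H$ are $i^{-\omega}$ with $\omega>1$, and that $V_n=n^{-1/2}$. Then $d_\tau=O(\tau^{-1/\omega})$, and Theorem~\ref{thm:upper} applies with $\delta=(1-1/\omega)/2$. In high dimension, the number of eigenvalues of $H$ above the threshold falls by a factor of order $(\log N)^{2/\omega}$ relative to constant $\rho$.

Consider next geometric growth, $n_j=\lceil N\alpha^{1-j}\rceil$, started from the exact minimizer of $R_1$. Put $h=b\ln\alpha$ and define the partial theta function
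\[
\vartheta(s)=\sum_{j\ge0}(-s)^je^{-hj(j-1)/2}.
\]

\begin{proposition}\label{prop:theta}
Fix $\alpha>1$ and $\rho,c>0$, and let $\tau=\rho cV_N$. Over the problems of Proposition~\ref{prop:filter} with $z=0$ and $\|x^*\|\le B$, the worst excess risk of the geometric schedule, divided by $cV_NB^2/2$, converges as $N\to\infty$ to $A(\rho,\alpha)=\max_{0\le s\le\rho}s\,\vartheta(s)^2$. For $\rho\ge e^h$,
\begin{equation}\label{eq:theta}
\sqrt{A(\rho,\alpha)}\ge\sqrt{\frac{2\pi}h}\exp\left(\frac{(\ln\rho-h/2)^2-\pi^2}{2h}\right)-1 .
\end{equation}
As $\alpha\downarrow1$, we have $A(\rho,\alpha)\le1+o(1)$ if $\rho<e^\pi$, and $A(\rho,\alpha)\to\infty$ if $\rho>e^\pi$.
\end{proposition}

For a fixed growth factor, the error therefore increases faster than any power of $\rho$, even without noise. With $\alpha=2$ and $V_n=1/n$, as in the experiments of \cite{emr}, the bound gives $A(100,2)>10^6$. The constant $e^\pi$ is known from Kostov's study of the zeros of $\vartheta$ \cite{kostov}. The persistence of accuracy past $\rho=1$ under slow growth is an instance of delayed bifurcation \cite{baesens}.

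\section{Discussion}

Under Assumptions \ref{as:1}--\ref{as:3}, the room for improving the truncation rule of \cite{emr} depends on the slack and on the schedule.
\begin{itemize}
\item With bounded slack, no nondecreasing schedule permits a threshold beyond order $V_N/B^2$.
\item With polynomial slack, in the range of Theorem~\ref{thm:upper}, the limit is $(8/\pi^2+o(1))V_N\ln^2S/B^2$. It is reached in $O(\log N)$ stages, and further stages do not help.
\item A fixed geometric growth factor cannot exploit the slack, because its error grows rapidly with $\rho$ even on noise-free problems.
\end{itemize}
The gain is asymptotic and will be modest at practical sample sizes. The lower bound concerns the update \eqref{eq:update}, and it does not apply to methods with damping or momentum. For nonquadratic risks with $\delta>b/2$, Theorem~\ref{thm:upper} can be applied with $\delta=b/2$. This gives the order $V_N\log^2N$, but we do not determine the constant in that case.

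\section{Appendix}

\subsection{Proof of Lemma \ref{lem:interp}}

The function $\tanh$ maps the strip $|\im\zeta|<\pi/4$ onto the unit disk. Hence $g(\zeta)=\tanh\zeta\cdot q(\tanh^2\zeta)$ is odd, analytic and bounded by $W$ in the strip, and $g'(0)=1$. Fix $y<\pi/4$. Integrate $g(\zeta)/(2\pi i\,\zeta^2\cos\sigma\zeta)$ around the rectangle with sides $\im\zeta=\pm y$ and $\re\zeta=\pm k\pi/\sigma$, where $k$ is a positive integer.

On the vertical sides $|\cos\sigma\zeta|\ge1$, so their contribution vanishes as $k\to\infty$. On the horizontal sides $|\cos\sigma\zeta|\ge\sinh\sigma y$. Since $\int_\R(x^2+y^2)^{-1}dx=\pi/y$, they contribute at most $W/(y\sinh\sigma y)$ in modulus. The pole at zero contributes $g'(0)=1$. The poles at $\pm(2l+1)\pi/(2\sigma)$ together contribute at most $\sigma w_l\sqrt{s_l}|q(s_l)|$ in modulus. Letting $k\to\infty$ and then $y\uparrow\pi/4$ proves the lemma. \qed

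\subsection{Proof of Lemma \ref{lem:poly}}

Let $U(w)=\arctan\sqrt w-\beta\ln(1-w/\bar r)$, with principal branches. Choose $r_0<1$ close to one, then $\bar r\in(r_0,1)$, and then $\beta>0$ small, so that $U(r_0)/\sqrt{r_0}\le\pi/4+\eps$. The first factor of $F$ is even in $\sqrt w$, so $F$ is analytic for $|w|<\bar r$. Its coefficients are real, and $\gamma_0=1$.

\paragraph{Size of the coefficients.}
For $|u|<1$ we have $\re\arctan u=\frac12\arctan\big(2\re u/(1-|u|^2)\big)$. For $0<r<\bar r$ and $|t|\le\pi$, this gives
\[
0\le\re\arctan(\sqrt re^{it/2})=\frac12\arctan\frac{2\sqrt r\cos(t/2)}{1-r}\le\arctan\sqrt r-c_1\sqrt r\,t^2,
\]
where $c_1>0$ depends only on $\bar r$. Also $|\sinh\zeta|\le e^{\re\zeta}$ when $\re\zeta\ge0$, and $|1-w/\bar r|\ge1-|w|/\bar r$. Therefore
\begin{equation}\label{eq:circle}
|F(re^{it})|\le\frac{e^{aU(r)}}{a\sqrt r}\,e^{-c_1a\sqrt r\,t^2}.
\end{equation}
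For $\sigma\ge1$ and $r_0\le r<\bar r$, Cauchy's estimate yields $|\gamma_j|r^j\le e^{aU(r)}$. Use this with $r=r_0$ and with $r=(r_0+\bar r)/2$. For a sufficiently large constant $K$ we obtain
\begin{equation}\label{eq:coef}
|\gamma_j|r_0^j\le e^{(\pi/4+\eps)\sigma},\qquad\sum_{j\ge T}|\gamma_j|r_0^j\le e^{-\sigma}.
\end{equation}

\paragraph{Positivity and log-concavity.}
We claim that there is a constant $C'$ such that, for all large $a$ and all $1\le j\le T$,
\begin{equation}\label{eq:claim}
\gamma_{j-1},\gamma_j,\gamma_{j+1}>0,\qquad\gamma_j^2>\gamma_{j-1}\gamma_{j+1},\qquad\frac1{C'}\le\frac{a^2\gamma_{j-1}}{j^2\gamma_j}\le C' .
\end{equation}
If not, \eqref{eq:claim} fails along a sequence of triples $(a,j,C')$ with $a,C'\to\infty$. After passing to a subsequence, either $j$ is fixed or $j\to\infty$.

As $a\to\infty$, $F(w/a^2)\to\sinh\sqrt w/\sqrt w$ uniformly on compact sets. Thus $\gamma_j/a^{2j}\to1/(2j+1)!$ for fixed $j$. This limit sequence is positive and strictly log-concave, which excludes the first case. It also proves the limit in (iii).

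Suppose that $j\to\infty$. Define
\[
U_1(r)=rU'(r)=\frac{\sqrt r}{2(1+r)}+\frac{\beta r}{\bar r-r},\qquad
U_2(r)=rU_1'(r)=\frac{\sqrt r(1-r)}{4(1+r)^2}+\frac{\beta\bar rr}{(\bar r-r)^2}.
\]
The function $U_1$ increases from $0$ to $\infty$ on $(0,\bar r)$. Let $r$ solve $aU_1(r)=j$. Since $j/a\le K+1$, $r$ stays below a constant smaller than $\bar r$. In this range $U_1(r)$ and $U_2(r)$ are within constant factors of $\sqrt r$. Hence $v:=aU_2(r)$, $a\sqrt r$ and $j$ are within constant factors of each other, and all tend to infinity.

Put $\psi(t)=e^{-ijt}F(re^{it})/F(r)$ for $|t|\le\pi$. We have
\[
F(w)=\frac{e^{aU(w)}}{2a\sqrt w}\left(1-e^{-2a\arctan\sqrt w}\right).
\]
The last factor tends to one uniformly for $w=re^{it}$ with $|t|\le1$. Together with \eqref{eq:circle}, this gives $|\psi(t)|\le4e^{-c_2vt^2}$ on $[-\pi,\pi]$ eventually, for a constant $c_2>0$. For $|t|\le1$, Taylor's formula gives
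\[
aU(re^{it})=aU(r)+ijt-vt^2/2+O(a\sqrt r\,|t|^3).
\]
Hence $\psi(t/\sqrt v)\to e^{-t^2/2}$ for each fixed $t$. Now let
\[
b_l=\frac{\gamma_{j+l}r^{j+l}}{F(r)}=\frac1{2\pi}\int_{-\pi}^\pi\psi(t)e^{-ilt}dt,\qquad l\in\{-1,0,1\}.
\]
Replace $t$ by $t/\sqrt v$ and apply dominated convergence. The result is
\[
\sqrt v\,b_l\to\frac1{\sqrt{2\pi}},\qquad
v^{3/2}(2b_0-b_{-1}-b_1)\to\frac1{2\pi}\int_\R t^2e^{-t^2/2}dt>0 .
\]
Eventually the three numbers $b_l$ are positive and $b_0>(b_{-1}+b_1)/2\ge\sqrt{b_{-1}b_1}$. Moreover, $\gamma_{j-1}/\gamma_j=rb_{-1}/b_0=(1+o(1))r$, which is within constant factors of $j^2/a^2$. This excludes the second case and proves \eqref{eq:claim}.

\paragraph{Conclusion.}
Monotonicity of the $\ell_j$ and the bounds in (iii) follow from \eqref{eq:claim}. Since $(\ell_1\cdots\ell_j)^{-1}=\gamma_jr_0^j$, \eqref{eq:coef} gives (ii). It also gives $|q(s)-F(-r_0s)|\le e^{-\sigma}$ on $[0,1]$. Finally,
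\[
|F(-r_0s)|\le\frac{|\sin(a\artanh\sqrt{r_0s})|}{\sigma\sqrt s}\le\min\left\{\frac1{\sigma\sqrt s},\ \frac{\artanh\sqrt{r_0s}}{\sqrt{r_0s}}\right\}.
\]
The minimum is at most $3/2$ for large $\sigma$, which proves (i). \qed

\subsection{Proof of Lemma \ref{lem:proj}}

Let $\hG=\hH+\tau I$, so that $(1-\eta)G\preceq\hG\preceq(1+\eta)G$. For spectral projectors $\hat Q$ of $\hH$ and $Q$ of $H$, put
\[
X=\hG^{1/2}\hat QQG^{-1/2},\qquad Y=\hG^{-1/2}\hat QQG^{1/2}.
\]
Then $X-Y=\hat Q\hG^{-1/2}(\hH-H)G^{-1/2}Q$ has norm at most $2\eta$. Let $0<g_-<g_+$. If $\hG\succeq g_+I$ on the range of $\hat Q$ and $G\preceq g_-I$ on the range of $Q$, then $\|Y\|\le(g_-/g_+)\|X\|$. If instead $\hG\preceq g_-I$ and $G\succeq g_+I$ on these ranges, then $\|X\|\le(g_-/g_+)\|Y\|$. In both cases
\begin{equation}\label{eq:syl}
\|X\|\le\frac{2\eta}{1-g_-/g_+}.
\end{equation}

Set $D_0=Q_0$, $D_l=Q_l-Q_{l-1}$ for $1\le l\le l_*$, and $D_{l_*+1}=I-Q_{l_*}$. We have
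\[
(\hP-\Pi)D_l=\hP\,(I-\Pi)D_l-(I-\hP)\,\Pi D_l .
\]
For $l\ge1$, \eqref{eq:syl} applies to both terms, with $g_+-g_-=2^{l-1}\eta\tau$ and $g_+\le4\tau$. Thus $\|(\hP-\Pi)D_lv\|_G\le C2^{-l}\|D_lv\|_G$. The same holds for $l=0$, because $\hP$ and $\Pi$ have norm at most two in $\|\cdot\|_G$. For $l\le l_*$ we have $\|D_lv\|_G\le2\sqrt\tau\|Q_lv\|$, and $2^{-l_*-1}\le\eta$. Summing over $l$ proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

We use three standard facts about a self-concordant $\Phi$ with positive definite Hessian \cite[Section 4.1]{nes}, \cite[Section 9.6]{bv}. With $r=\|y-x\|_{\nabla^2\Phi(x)}$,
\begin{gather}
(1-r)^2\nabla^2\Phi(x)\preceq\nabla^2\Phi(y)\preceq(1-r)^{-2}\nabla^2\Phi(x)\quad\text{if }r<1,\label{eq:sc1}\\
\Phi(y)\ge\Phi(x)+\nabla\Phi(x)^T(y-x)+\frac{r^2}{2(1+r)}.\label{eq:sc2}
\end{gather}
Third, if the Newton decrement $\|\nabla\Phi(x)\|_{\nabla^2\Phi(x)^{-1}}$ is at most $1/2$, then its square bounds $\Phi(x)-\min\Phi$. Adding a convex quadratic preserves self-concordance.

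Choose $0<\eps\le0.01$ with $\kappa(\pi/2+4\eps)^2<2$, and run Algorithm~\ref{alg} with the constants of Lemma~\ref{lem:poly}. In this proof $N$ is large, and $X\lesssim Y$ means $X\le(\ln N)^CY$ for a constant $C$ that depends only on $B,b,\delta,\kappa$. Put
\[
W=e^{(\pi/4+\eps)\sigma}=\sqrt S\,e^{-\eps\sigma}.
\]
Both $e^{-\eps\sigma}$ and $e^{-\sigma}$ are fixed negative powers of $N$.

\paragraph{The schedule.}
By Lemma~\ref{lem:poly}(iii), $\lambda_1=(6+o(1))\tau/\sigma^2$ and $cB^2\to6\kappa(\pi/2+4\eps)^2<16\kappa$. For all $j\le T+1$ we have $N\lesssim n_j$ and $\tau\lesssim\lambda_j\lesssim\tau$. Part (ii) and monotonicity give $\ell_T\ge1$, so $\tau/\lambda_{T+1}\to0$. By (iii) and dominated convergence,
\[
\frac1N\sum_{j=1}^{T+1}n_j\to\sum_{j\ge1}\Big(\frac3{j(2j+1)}\Big)^{1/b}\le6(1-\ln2)<1.85 .
\]
For $j\le T$, rounding gives $|\lambda_j/(\tau'\ell_j)-1|\lesssim1/N$. Writing $A_j=a_j(\tau')$, we conclude that $A_j\le2W$ and $A_T\le2e^{-\sigma}$.

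\paragraph{A reference path.}
For $\mu\le\theta$, let $e_{T+1}(\mu)=1$ and $e_j(\mu)=1-\mu e_{j+1}(\mu)/\lambda_j$. For $\mu>\theta$, let $e_{T+1}(\mu)=0$ and $e_j(\mu)=\lambda_j/(\mu+\lambda_j)$. The points $y_j=x^*-e_j(H)x^*$ follow \eqref{eq:update} for the risk $\frac12\|x-x^*\|_H^2$.

For $\mu\le\theta$ we have $e_1(\mu)=\sum_{j\le T}(-1)^ja_j(\mu)$, and so $|e_1(\mu)-q(\mu/\tau')|\lesssim W/N\le N^{-1/2}$. By (i), $|e_1(\mu)|\le3$ and $\mu e_1(\mu)^2\le(1+o(1))\tau/\sigma^2$. For $\mu>\theta$ we have $\mu e_1(\mu)^2\le\lambda_1^2/\tau=O(\tau/\sigma^4)$. Hence
\begin{equation}\label{eq:ideal}
\|y_1-x^*\|_H^2\le(1+o(1))\tau B^2/\sigma^2,\qquad\|y_1\|\le4B .
\end{equation}

The intermediate points are also bounded. For $0<\mu\le\theta$ and $j<T$, suppress the argument $\mu$ and write $a_je_{j+1}=\sum_{i=j}^T(-1)^{i-j}a_i$. If $\mu\le\lambda_{j+1}$, the terms decrease in modulus, so $0\le e_{j+1}\le1$. Otherwise $1=a_0\le\dots\le a_j$, and
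\[
a_j|e_{j+1}|\le|e_1|+\Big|\sum_{i<j}(-1)^ia_i\Big|\le3+a_j\le4a_j .
\]
Thus $|e_j(\mu)|\le4$ for all $j$ and $\mu$. With the explicit formula for $\mu>\theta$, this gives $\|y_j-x^*\|_G\lesssim\sqrt\tau$.

\paragraph{The sample and the starting point.}
By Assumption~\ref{as:3} and Markov's inequality, with probability at least $1-2(T+1)/T^2$, every $n$ in the schedule satisfies
\begin{align*}
\|\nabla L_n(x^*)\|_{G^{-1}}&\le T\sqrt{d/n}\lesssim\sqrt{\tau/S},\\
\|G^{-1/2}(\nabla^2L_n(x^*)-H)G^{-1/2}\|&\le Td/\sqrt n\lesssim1/S .
\end{align*}
The last step uses $b\ge1/2$. We work on this event.

Let $m=n_{T+1}$, $M=\nabla^2R_m(x^*)$ and $r=\|x_{T+1}-x^*\|_M$. The norms defined by $M$ and $G$ agree up to powers of $\ln N$. Also $\|\nabla R_m(x^*)\|_{M^{-1}}\lesssim\sqrt\tau$ and $V_m\lesssim\tau$. By \eqref{eq:sc2} and the assumption on the start,
\[
\frac{r^2}{2(1+r)}\le V_m+r\|\nabla R_m(x^*)\|_{M^{-1}}.
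\]
This forces first $r<1$ and then $r\lesssim\sqrt\tau$. Put $\Delta_j=x_j-y_j$. We have shown that $\|\Delta_{T+1}\|_G\lesssim\sqrt\tau$. We can therefore fix a constant $C_0$ such that
\begin{equation}\label{eq:radius}
\max_j\|y_j-x^*\|_G+2\|\Delta_{T+1}\|_G+\sqrt\tau\le(\ln N)^{C_0}\sqrt\tau .
\end{equation}

Let $\cB$ be the $G$-ball of radius $(\ln N)^{C_0}\sqrt\tau$ around $x^*$. There is a deterministic $\eta$, with $0<\eta\lesssim1/S$, such that
\begin{equation}\label{eq:eta}
\|G^{-1/2}(\nabla^2L_{n_j}(x)-H)G^{-1/2}\|\le\eta\qquad\text{for all }x\in\cB\text{ and all }j .
\end{equation}
For quadratic losses this is the bound at $x^*$. Otherwise, \eqref{eq:sc1} applied to $L_{n_j}+\frac\tau2\|\cdot\|^2$ adds an error $\lesssim\sqrt{V_N}$, and $\sqrt{V_N}\le1/S$ because $\delta\le b/2$.

\paragraph{The threshold.}
With $Q_l$ as in Lemma~\ref{lem:proj}, the distribution of $\theta$ gives $\E_\theta\|Q_lx^*\|^2\le2^{l+1}\eta B^2\ln N$. By Jensen's and Markov's inequalities, with probability at least $1-1/\ln N$,
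\[
\sum_{l\le l_*}2^{-l}\|Q_lx^*\|\lesssim\sqrt\eta .
\]
We work on this event too. Call $v$ \emph{regular} if $v=\chi(H)x^*$ for a function $\chi$ with $|\chi|\lesssim1$, and $\|v\|_G\lesssim\sqrt\tau$. For regular $v$ and every Hessian in \eqref{eq:eta}, Lemma~\ref{lem:proj} gives
\begin{equation}\label{eq:regular}
\|(\hP-\Pi)v\|_G\lesssim\sqrt{\tau/S}.
\end{equation}

\paragraph{One step.}
Suppose that $x_{j+1}\in\cB$. Write $\lambda=\lambda_j$ and $\hH=\nabla^2L_{n_j}(x_{j+1})$. Let $\bar H$ be the average of $\nabla^2L_{n_j}$ over the segment from $x^*$ to $x_{j+1}$. Let $J=([\hH]_{>\theta}+\lambda I)^{-1}$, so that $J(\hH+\lambda I)=I+\hH\hP/\lambda$. Define
\[
w=y_{j+1}-x^*+\lambda(H+\lambda I)^{-1}x^* .
\]
Both $w$ and $H\Pi w/\tau$ are regular, and $y_j=y_{j+1}-(I+H\Pi/\lambda)w$. Direct expansion gives $\nabla R_{n_j}(x_{j+1})=(\hH+\lambda I)(\Delta_{j+1}+w)+u$, where
\[
u=\nabla L_{n_j}(x^*)+(\bar H-\hH)\Delta_{j+1}+(\bar H-H)(y_{j+1}-x^*)+(H-\hH)w .
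\]
Consequently,
\begin{equation}\label{eq:step}
\Delta_j=-\frac{\hH\hP}\lambda\Delta_{j+1}-Ju-\frac{\hH\hP-H\Pi}\lambda\,w .
\end{equation}

We bound the three terms in turn. The matrix $\hH\hP$ has norm at most $\tau'$ in $\|\cdot\|_{\hG}$, where $\hG=\hH+\tau I$. Its norm in $\|\cdot\|_G$ is thus at most $(1+2\eta)\tau'$. Next, $\|\hG^{1/2}J\hG^{1/2}\|\lesssim1$, and so \eqref{eq:eta} gives $\|Ju\|_G\lesssim\|u\|_{G^{-1}}\lesssim\sqrt{\tau/S}$. For the last term, use the identity
\[
\hH\hP-H\Pi=\hH\hP(\hP-\Pi)+\hP(\hH-H)\Pi+(\hP-\Pi)H\Pi .
\]
Applied to $w$, the first and third summands have $G$-norm $\lesssim\tau\sqrt{\tau/S}$ by \eqref{eq:regular}. The second has $G$-norm $\lesssim\tau\eta\|w\|_G$, because $\|\hP v\|_G\lesssim\tau\|v\|_{G^{-1}}$ for all $v$. Therefore \eqref{eq:step} gives
\begin{equation}\label{eq:rec}
\|\Delta_j\|_G\le(1+2\eta)\frac{\tau'}{\lambda_j}\|\Delta_{j+1}\|_G+\nu,\qquad\nu\lesssim\sqrt{\tau/S}.
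\end{equation}

\paragraph{All steps.}
Since the $\lambda_j$ are nondecreasing, a product of $i$ consecutive factors $\tau'/\lambda_j$ is at most $A_i\le2W$. Also $(1+2\eta)^T\le2$. As long as the earlier iterates lie in $\cB$, \eqref{eq:rec} yields
\[
\|\Delta_j\|_G\le2\frac{A_T}{A_{j-1}}\|\Delta_{T+1}\|_G+4TW\nu,\qquad4TW\nu\lesssim\sqrt\tau\,e^{-\eps\sigma}.
\]
Log-concavity gives $A_{j-1}\ge\min\{A_0,A_T\}=A_T$. By \eqref{eq:radius} and induction, all iterates lie in $\cB$. For $j=1$ the ratio is $A_T\le2e^{-\sigma}$, so
\[
\|\Delta_1\|_G\le\sqrt\tau\,N^{-\Omega(1)}.
\]
Now apply \eqref{eq:sc1} to $L+\frac\tau2\|\cdot\|^2$, and use $\nabla L(x^*)=0$ and \eqref{eq:ideal}:
\[
L(x_1)-L(x^*)\le\tfrac12\|x_1-x^*\|_H^2+O(\|x_1-x^*\|_G^3)\le(1+o(1))\frac{\kappa(\pi/2+4\eps)^2}2V_N\le V_N .
\]

For the last assertion, $\nabla R_N(x_1)$ differs from $H(y_1-x^*)+\lambda_1y_1$ by at most $\sqrt\tau N^{-\Omega(1)}$ in $\|\cdot\|_{G^{-1}}$. Moreover, $\nabla^2R_N(x_1)\succeq(1-o(1))(H+\lambda_1I)$. By \eqref{eq:ideal}, the Newton decrement of $R_N$ at $x_1$ is at most
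\[
(1+o(1))\big(\|y_1-x^*\|_H+\sqrt{\lambda_1}\|y_1\|\big)+o(\sqrt{\lambda_1})\le5B\sqrt{\lambda_1}.
\]
Hence $R_N(x_1)-\min R_N\le25cB^2V_N\le400\kappa V_N$. \qed

\medskip
We also verify the remark about the start for quadratic losses. On the event above, the minimizer of $R_m$ has norm at most $B+o(1)$. With $\lambda=\lambda_{T+1}$, one step from the origin leaves suboptimality at most $\frac12(\theta+\lambda)(\theta/\lambda)^2(B+o(1))^2=o(V_m)$.

\subsection{Proof of Theorem \ref{thm:lower}}

Put
\[
W=\eps^{-5/2}\sqrt{3(1+N\cE/d)},\qquad\sigma=\frac4\pi\ln\frac{4W}\eps,\qquad m^2=\frac{2\cE}{\tau B^2}.
\]
Condition \eqref{eq:lower} says that $\sigma^2m^2<1-8\eps$. In particular $m<1$. Take $s_l,w_l$ from Lemma~\ref{lem:interp}, and choose $l_0$ with $\sigma W\sum_{l>l_0}w_l\le\eps$.

\paragraph{The problem.}
Use the loss of Proposition~\ref{prop:filter}, with $H$ diagonal and three groups of coordinates.
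\begin{itemize}
\item For each $l\le l_0$, one coordinate has eigenvalue $\mu_l=(1-3\eps)\tau s_l$, and its entry of $x^*$ is $B\sqrt{(1-\eps)w_l}$.
\item One coordinate has eigenvalue $\tau$, and its entry of $x^*$ is $B\sqrt\eps$.
\item There are $D\ge N^2/\eps$ further coordinates with eigenvalue $\tau$, on which $x^*$ vanishes.
\end{itemize}
The vector $z$ is $\sqrt{d\tau}$ times a uniformly random signed basis vector of the third group. Assumptions \ref{as:1}--\ref{as:3} hold. With probability at least $1-\eps$, the $N$ samples occupy distinct coordinates. The rest of the proof is deterministic on this event.

Fix any $c$ and any run as in the theorem. Write $a_j=a_j(\tau)$ and $r_j=\sum_{i\ge j}(-1)^ia_i$, and set $1/n_0=0$. The samples are orthogonal, so
\[
\bar z_i^T\bar z_j=\frac{d\tau}{n_{\min(i,j)}}=d\tau\sum_{l=1}^{\min(i,j)}\Big(\frac1{n_l}-\frac1{n_{l-1}}\Big).
\]
Proposition~\ref{prop:filter} then gives the exact excess risk
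\begin{equation}\label{eq:risk}
\frac{(1-\eps)B^2}2\sum_{l\le l_0}w_l\mu_le(\mu_l)^2+\frac{\eps\tau B^2}2e(\tau)^2+\frac d2\sum_{j\ge1}\Big(\frac1{n_j}-\frac1{n_{j-1}}\Big)r_j^2 .
\end{equation}
Suppose, for a contradiction, that it is at most $\cE$. The second term gives $|e(\tau)|\le m/\sqrt\eps\le\eps^{-1/2}$.

\paragraph{The noise bounds the coefficients.}
Let $j_0$ and $j_1$ be the numbers of indices with $\lambda_j\le(1-2\eps)\tau$ and $\lambda_j\le(1-\eps)\tau$, respectively. Both are finite because $\lambda_{T+1}>\tau$. We claim that $a_{j_0}\le\eps W$. This is clear if $j_0=0$, so let $j_0\ge1$.

For $1\le j\le j_1$ we have $a_{j-1}\le(1-\eps)a_j$. Hence, for $j_0\le j\le j_1$,
\[
|r_{j+1}|\ge\Big|\sum_{i\le j}(-1)^ia_i\Big|-|e(\tau)|\ge a_j-a_{j-1}-\eps^{-1/2}\ge\eps a_{j_0}-\eps^{-1/2}.
\]
The weights of these terms in the last sum of \eqref{eq:risk} add up to
\[
\frac1{n_{j_1+1}}-\frac1{n_{j_0}}=\frac1{n_{j_0}}\left[\Big(\frac{\lambda_{j_1+1}}{\lambda_{j_0}}\Big)^{1/b}-1\right]\ge\frac\eps N .
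\]
It follows that $\eps a_{j_0}-\eps^{-1/2}\le\sqrt{2N\cE/(\eps d)}$. Since $1+\sqrt{2x}\le\sqrt{3(1+x)}$, the claim follows.

The sequence $a_j((1-2\eps)\tau)$ is largest at $j=j_0$, where it is at most $a_{j_0}$. Therefore, for complex $|\mu|\le(1-3\eps)\tau$,
\[
|e(\mu)|\le a_{j_0}\sum_{j\ge0}\Big(\frac{1-3\eps}{1-2\eps}\Big)^j\le\frac{a_{j_0}}\eps\le W .
\]

\paragraph{Bounded coefficients force bias.}
Apply Lemma~\ref{lem:interp} to $q(s)=e((1-3\eps)\tau s)$. Since $\sinh(\pi\sigma/4)\ge4W/(3\eps)$, its remainder term is at most $\eps$. The terms with $l>l_0$ contribute at most $\eps$. By Cauchy--Schwarz and the first term of \eqref{eq:risk},
\[
(1-2\eps)^2\le\sigma^2\sum_{l\le l_0}w_ls_lq(s_l)^2\le\frac{\sigma^2m^2}{(1-\eps)(1-3\eps)}.
\]
Hence $\sigma^2m^2\ge1-8\eps$, a contradiction. \qed

\medskip
Two observations relate this problem to the conventions of \cite{emr}. First, $|\bar z_N^T(x-x^*)|\le\frac14\|x-x^*\|_H^2+d/N$, where $\bar z_N$ here denotes the mean of all $N$ samples. Comparing $R_N(x)$ with $R_N(x^*)$ shows that any $V_N$-minimizer of $R_N$ has excess risk at most $(2+cB^2)V_N+2d/N$. For fixed $c$ and $B$ and for $S\ge1$, that criterion therefore also forces $\rho=O(\ln^2(2+S))$. Second, $|L_n(x)-L(x)|\le\sqrt{d\tau/n}\,\|x-x^*\|$. In the scaling of Theorem~\ref{thm:upper}, this is $o(V_n)$ on every fixed ball, although it is not bounded on all of $\R^p$.

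\subsection{Proof of Proposition \ref{prop:theta}}

By Proposition~\ref{prop:filter}, the normalized worst risk is $\max_{0\le s\le\rho}s\,e(\lambda_1s)^2$. For fixed $j$, $\lambda_j/\lambda_1\to e^{h(j-1)}$. By monotonicity, $\lambda_j/\lambda_1\ge2\rho$ for all $j$ beyond a fixed index and all large $N$. The series therefore converges to $\vartheta$ uniformly on $[0,\rho]$.

For $0\le s\le1$, the terms of $\vartheta$ alternate and decrease in modulus, so $0\le\vartheta(s)\le1$. For $s\ge1$, extend the sum to all $j\in\mathbb Z$. The added terms alternate and decrease in modulus, so they change the sum by at most $1/s$. With $y=\ln s+h/2$, Poisson summation gives
\[
\sum_{j\in\mathbb Z}(-s)^je^{-hj(j-1)/2}=e^{y^2/(2h)}\,\Psi(y/h),\qquad
\Psi(x)=\sqrt{\frac{2\pi}h}\sum_{l\text{ odd}}e^{-\pi^2l^2/(2h)}e^{i\pi lx}.
\]
The integral of $\Psi(x)e^{-i\pi x}$ over any interval of length one equals $\sqrt{2\pi/h}\,e^{-\pi^2/(2h)}$. Thus $|\Psi|$ is at least this large somewhere in each such interval. As $s$ ranges over $[\rho e^{-h},\rho]$, the ratio $y/h$ covers an interval of length one, and $y\ge\ln\rho-h/2>0$. This proves \eqref{eq:theta}, and with it the divergence for $\rho>e^\pi$.

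For $h\le1$ we have $|\Psi|\le3\sqrt{2\pi/h}\,e^{-\pi^2/(2h)}$. If $\rho<e^\pi$, it follows that $|\vartheta(s)|\le1/s+o(1)$ uniformly for $1\le s\le\rho$ as $h\downarrow0$. Hence $A(\rho,\alpha)\le1+o(1)$. \qed

\end{document}
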